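\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage{fullpage,enumitem,booktabs}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\up}{{\uparrow}}
\newcommand{\fail}{\mathsf{fail}}
\DeclareMathOperator{\er}{Er}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Hel}{Hel}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator*{\argmin}{argmin}

\title{Near-Optimal Replicable Boosting with Stable Beam Search}
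\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Suppose that a weak learner has advantage $\gamma$ and constant replicability, and uses $m=\Omega(1/\gamma^2)$ samples. We show that $O(m\ln(1/\eps)/(\rho^2\eps\gamma^2))$ samples suffice to boost it $\rho$-replicably to error $\eps$, and that this is optimal up to the factor $\ln(1/\eps)$. The best previous bound grows as $1/\gamma^6$. The algorithm runs in quasi-polynomial time, and in polynomial time if the exponent $2$ of $1/\gamma$ is replaced by any larger constant. It follows many boosting runs at once and chooses among them only at the end.
\end{abstract}

\section{Introduction}
Two researchers who train the same learning algorithm on independent data will usually obtain different classifiers, which makes it hard for one to verify the work of the other. \citet{ILPS} proposed to address this by designing algorithms whose output is essentially determined by the data distribution and a random seed that can be published.

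\begin{definition}[Replicability \citep{ILPS}]
A randomized algorithm $\cA$ using $n$ samples is $\rho$-replicable if, for every distribution $\cD$,
\[\p_{S,S',r}[\cA(S;r)\ne\cA(S';r)]\le\rho .\]
Here $S,S'\sim\cD^n$ and the seed $r$ are independent.
\end{definition}

We study the cost of this requirement in boosting. Fix a domain $\cX$ and an unknown target $f:\cX\to\{-1,1\}$. All samples are labelled by $f$, and $\er_\cD(h)=\p_{x\sim\cD}[h(x)\ne f(x)]$. An algorithm $\cW$ is a \emph{$\gamma$-weak learner} with sample complexity $m$ and failure probability $\beta$ if, for every $\cD$,
\[\p_{S\sim\cD^m,r}\big[\er_\cD(\cW(S;r))>1/2-\gamma\big]\le\beta .\]
Hypotheses are represented by finite strings, and outputs are compared as strings. A boosting algorithm \citep{Schapire,FS} runs $\cW$ on a sequence of reweighted distributions and combines the answers into a hypothesis of error at most $\eps$. Throughout, $\rho,\eps,\gamma\in(0,1/2)$, and
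\[T_0=\ln(1/\eps)/\gamma^2\]
denotes the usual number of boosting rounds.

The first replicable boosting algorithm is due to \citet{ILPS}. The best one we know of is \textsc{rMetaBoost} by \citet{LMS}, who take $\beta=0$. Write $m_{\cW(\alpha)}$ for the number of samples that $\cW$ needs in order to be $\alpha$-replicable. Then \textsc{rMetaBoost} makes $O(T_0)$ calls to $\cW$ and has sample complexity
\begin{equation}\label{eq:LMS}
\widetilde O\left(\frac{m_{\cW(\widetilde\Theta(\rho\gamma^2))}}{\eps\gamma^2}+\frac1{\rho^2\eps\gamma^3}\right).
\end{equation}
If constant replicability takes $m$ samples, then the general amplification bound is $m_{\cW(\alpha)}=\widetilde O(m/\alpha^2)$ \citep{ILPS}, and \eqref{eq:LMS} becomes $\widetilde O(m/(\rho^2\eps\gamma^6))$.

\subsection{Our contribution}
Our main algorithm, \textsc{rBeamBoost}, asks only for constant replicability of the weak learner, and it lowers the exponent of $1/\gamma$ from $6$ to $2$. All hidden constants in this paper are absolute.

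\begin{theorem}[\textsc{rBeamBoost}]\label{thm:main}
Let $\eta\in(0,1]$, and let $\cW$ be a $\frac1{10}$-replicable $\gamma$-weak learner with sample complexity $m$ and failure probability $\beta\le\frac1{100}$. Then \textsc{rBeamBoost} is $\rho$-replicable, and with probability at least $1-\rho$ it returns a majority vote $H$ of $O(T_0)$ weak hypotheses with $\er_\cD(H)\le\eps$. It calls $\cW$ at most $T_0^{O(1/\sqrt\eta)}/\rho^5$ times, and its sample complexity is
\[O\left(\frac{m+\gamma^{-2}}{\rho^2\eps}\cdot\left(\frac{\ln(1/\eps)}{\gamma^2}\right)^{1+\eta}\right).\]
If $\beta\le c\rho/(T_0\ln(T_0/\rho))$ for a small constant $c>0$, then $m+\gamma^{-2}$ can be replaced by $m$.
\end{theorem}

The running time is polynomial in the bound on the number of calls, the number of samples, and the time needed to run $\cW$ and evaluate its hypotheses. (We treat real arithmetic and real random variables as exact.) So the algorithm is efficient for each fixed $\eta$. The choice $\eta=1/\ln T_0$ gives $\exp(O(\ln^{3/2}T_0))/\rho^5$ calls and
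\[O\left(\frac{(m+\gamma^{-2})\ln(1/\eps)}{\rho^2\eps\gamma^2}\right)\]
samples. Our second result shows that this is within a factor $O(\ln(1/\eps))$ of optimal, jointly in all four parameters and regardless of running time.

\begin{theorem}[Lower bound]\label{thm:lower}
There is a constant $C$ for which the following holds. Let $\gamma\le\frac1{16}$, $\eps\le\frac1{512}$, $\rho\le\frac1{100}$ and $m\ge C/\gamma^2$. There are a finite domain $\cX$ and an algorithm $\cW$ such that:
\begin{itemize}[noitemsep,topsep=2pt]
\item For every $f:\cX\to\{-1,1\}$, $\cW$ is a $\frac1{10}$-replicable $\gamma$-weak learner with sample complexity $m$ and failure probability $\frac1{100}$.
\item Any algorithm that, for every $f$ and $\cD$, is $\rho$-replicable and has error at most $\eps$ with probability $\frac{99}{100}$, uses $\Omega(m/(\rho^2\eps\gamma^2))$ samples.
\end{itemize}
\end{theorem}

\textsc{rBeamBoost} makes more calls to $\cW$ than \textsc{rMetaBoost}, and it does not benefit if $m_{\cW(\alpha)}$ happens to grow slowly with $1/\alpha$. We therefore also give a simpler algorithm. It keeps the assumptions and the number of calls of \textsc{rMetaBoost}, and improves the two terms of \eqref{eq:LMS} by factors $1/\gamma^2$ and $1/\gamma^3$.

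\begin{theorem}[\textsc{rQuickBoost}]\label{thm:quick}
Let $\cW$ be an $\alpha$-replicable $\gamma$-weak learner with failure probability at most $\alpha$, for a suitable $\alpha=\Theta(\rho/T_0)$. Then \textsc{rQuickBoost} is $\rho$-replicable, calls $\cW$ at most $O(T_0)$ times, and has error at most $\eps$ with probability at least $1-\rho$. Its sample complexity is
\[O\left(\frac{m_{\cW(\alpha)}}{\eps}+\frac{\ln^3(T_0/\rho)\ln^2(1/\eps)}{\rho^2\eps}\right).\]
\end{theorem}

Table~\ref{tab} compares the bounds.

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
&Samples&Calls to $\cW$\\
\midrule
\citet{LMS}&$m/(\rho^2\eps\gamma^6)$&$O(T_0)$\\
Theorem~\ref{thm:quick}&$m/(\rho^2\eps\gamma^4)$&$O(T_0)$\\
Theorem~\ref{thm:main}, fixed $\eta$&$m/(\rho^2\eps\gamma^{2+2\eta})$&polynomial\\
Theorem~\ref{thm:main}, $\eta=1/\ln T_0$&$m/(\rho^2\eps\gamma^2)$&quasi-polynomial\\
Theorem~\ref{thm:lower} (lower bound)&$m/(\rho^2\eps\gamma^2)$&unrestricted\\
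\bottomrule
\end{tabular}
\caption{Sample complexities up to logarithmic factors, when $m\ge C/\gamma^2$ and $m_{\cW(\alpha)}=\widetilde\Theta(m/\alpha^2)$.}\label{tab}
\end{table}

The main new tool is a replicable sampler that is not specific to boosting. For nonnegative vectors $p,q$, write $|p|=\sum_yp(y)$ and $\Hel(p,q)=\|\sqrt p-\sqrt q\|_2$. A \emph{process} $q$ of length $T$ over a countable alphabet $\Sigma$ assigns a finitely supported distribution $q(\cdot\mid\sigma)$ on $\Sigma$ to every string $\sigma$ of length less than $T$. Drawing one symbol at a time gives a distribution on $\Sigma^T$, which we also call $q$.

\begin{lemma}[\textsc{rBeamSampler}]\label{lem:sampler}
Let $T\ge2$ be a power of two and let $\eta\in(0,1]$. Suppose that every tuple $S=(B_1,\dots,B_k)$ determines a process $q_S$ of length $T$, and that
\[\Hel\big(q_S(\cdot\mid\sigma),q_{\tilde S}(\cdot\mid\sigma)\big)\le\Gamma/k\]
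for all $\sigma$ whenever $S$ and $\tilde S$ differ in one entry. Suppose also that $k\ge128\,\Gamma^2T^{1+\eta}/\rho^2$. Then \textsc{rBeamSampler}$(q_S)$ evaluates at most $T^{O(1/\sqrt\eta)}/\rho^2$ of the distributions $q_S(\cdot\mid\sigma)$, returns an element of $\Sigma^T\cup\{\fail\}$, and has the following properties.
\begin{enumerate}[label=(\roman*),noitemsep,topsep=2pt]
\item For every fixed $S$ and $\cE\subseteq\Sigma^T$, the output lies in $\cE\cup\{\fail\}$ with probability at most $2q_S(\cE)+\rho/4$.
\item Let $B_1,\dots,B_k$ be independent and let $S'$ be an independent copy of $S$. Then runs on $S$ and $S'$ with a common seed disagree with probability at most $\rho$. Moreover, $\E\TV(q_S,q_{S'})\le\rho/8$.
\end{enumerate}
\end{lemma}

We leave three questions open: whether the factor $\ln(1/\eps)$ is needed, what happens for $m\ll1/\gamma^2$, and whether the exponent $2$ can be attained exactly in polynomial time.

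\subsection{Related work}
A boosting algorithm composes $T=\Theta(T_0)$ adaptively chosen calls, so the closest general results concern the composition of replicable algorithms. If each of $T$ algorithms uses $m$ samples, then amplification and a union bound give $\widetilde O(mT^2)$ samples at constant replicability. A route through differential privacy gives $\widetilde O(m^2T)$ \citep{Bun}. \citet{Comp} recently obtained $\widetilde O(mT)$ for non-adaptive composition. They also proved that $\Omega(mT^2)$ samples are needed against an adaptive adversary, when every answer must be given before the next problem is revealed. Theorem~\ref{thm:main} avoids this barrier because a booster generates its own problems and may look ahead before it commits.

The upper bound of \citet{Comp} builds a stable distribution on tuples of outputs and applies correlated sampling to it. We follow the same plan. They also prove an adaptive composition theorem for their notion of stability, and we expect that it could be used to reach our sample bound up to logarithmic factors. However, generic correlated sampling over all boosting runs takes time exponential in $T$. The cost of correlated sampling, or of the related rounding schemes, is also the obstacle to efficiency in high-dimensional mean estimation \citep{Hopkins} and in learning all functions on a finite domain \citep{Zhang}. For the latter problem, \citet{Zhang} saves a factor $s$ in samples at a cost of $2^{O(s)}$ in time. Lemma~\ref{lem:sampler} saves a factor $T^{1-\eta}$ over the union bound in polynomial time.

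\citet{Zhang} also proved that replicably learning all functions on $d$ points takes $\Omega(d^2/(\rho^2\eps))$ samples. Theorem~\ref{thm:lower} combines this bound with a suitable weak learner. Our use of truncated powers as weights, and of the effect of a single observation on their square roots, is close to the upper bound in that paper.

Several other ingredients are known. Capped exponential weights come from \textsc{MadaBoost} \citep{DW} and \textsc{SmoothBoost} \citep{Servedio}. Rescaling them to keep the density high is a coarse version of the projections of \citet{BHK}, and \citet{LMS} use a related device together with a multiplicative threshold test. Voting over blocks of data and a pool of seeds is used by \citet{ILPS} and \citet{Bun}, and the former also observe that replicable algorithms can reuse data. Our final selection step is a standard form of correlated sampling \citep{Broder,Holenstein}. Unbiased random pruning is familiar from particle filters \citep{FC}, and the sine profile that makes our pruning stable is the one behind the spherical cubes of \citet{KORW}.

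\subsection{High-Level Ideas}
Split the data into $k$ blocks, each large enough for one round of boosting, and use the same blocks in all rounds. In each round the blocks vote on the next move, and we turn the vote shares into a distribution over moves. With fresh data this distribution changes by about $1/\sqrt k$. If we commit to a move in every round, the chances of disagreement add up to $T/\sqrt k$, and so we need $k\approx T^2/\rho^2$. But squared Hellinger distances also add up over rounds, so the distribution of the \emph{whole} sequence of moves changes by only $\sqrt{T/k}$. A single act of correlated sampling at the end would therefore need only $k\approx T/\rho^2$. The difficulty is that this distribution has exponentially large support.

We replace it by a sparse, unbiased random approximation, computed by divide and conquer. To cover $2^\ell$ rounds, we compute a weighted list of candidates for the first half, extend each candidate recursively through the second half, and then prune the list at random to expected size $K$. In total this examines $(K+1)^{\log_2T}$ states in expectation, which is polynomial for constant $K$.

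The obvious pruning rule keeps an item of small weight $w$ with probability $Kw$ and gives it weight $1/K$. This rule is discontinuous in $w$, so it turns a squared distance of second order into one of first order. We instead let items fade in and out smoothly on the scale of $\ln w$. Our rule increases the expected squared Hellinger distance by a factor of only $1+O(1/\ln^2K)$. The recursion has $\log_2T$ levels, so the total loss is $O(T^\eta)$ for $K=e^{O(1/\sqrt\eta)}$.

\section{The Boosting Algorithm}\label{sec:alg}
Put $J=\lceil\ln(1/\eps)\rceil$, and let $T=\Theta(T_0)$ be the least power of two with $T\ge13J/\gamma^2$. The remaining parameters are
\[L=\lceil50\ln(16T/\rho)\rceil,\quad k=\lceil2^{19}T^{1+\eta}/\rho^2\rceil,\quad N_1=\lceil10^6/\eps\rceil,\quad N_2=\lceil400m/\eps\rceil .\]

\paragraph{The weak learner.}
We allow $\cW$ to abstain by returning $\bot$, and we use only the following two properties. Both are required for every input distribution.
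\begin{enumerate}[label=(W\arabic*),noitemsep,topsep=2pt,leftmargin=3em]
\item $\p_{S,S',r}[\cW(S;r)=\cW(S';r)\ne\bot]\ge0.85$.
\item For all seeds $r$ outside a set of probability at most $\rho/(16LT)$, the probability over $S$ that $\cW(S;r)$ is a hypothesis of error more than $1/2-\gamma$ is at most $1/8$.
\end{enumerate}
If $\beta\le\rho/(128LT)$, the learner of Theorem~\ref{thm:main} already has these properties, the second by Markov's inequality. Otherwise we test its hypothesis on $\lceil40/\gamma^2\rceil$ further samples, and abstain if the empirical error exceeds $1/2-3\gamma/4$. By Hoeffding's inequality, a hypothesis of error at most $1/2-\gamma$ is rejected with probability at most $e^{-5}<0.01$. The same bound holds for accepting a hypothesis of error above $1/2-\gamma/2$. So the probability in (W1) is at least $1-0.1-0.01-0.02$, and (W2) holds for every seed with $\gamma/2$ in place of $\gamma$. In this case we replace $(m,\gamma)$ by $(m+\lceil40/\gamma^2\rceil,\gamma/2)$ before setting the parameters. This is the only source of the term $\gamma^{-2}$ in $m+\gamma^{-2}$.

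\paragraph{Transcripts.}
A \emph{move} is a hypothesis, the symbol $\up$, or the symbol $\bot$. A \emph{transcript} $\sigma$ is a string of moves, and $\sigma_{<t}$ is its prefix of length $t-1$. Let $F_\sigma$ be the sum of the hypotheses in $\sigma$, and let $j_\sigma$ be the number of occurrences of $\up$. Define
\[z_\sigma(x)=j_\sigma-J-\gamma f(x)F_\sigma(x),\qquad\mu_\sigma(x)=\min\{1,e^{z_\sigma(x)}\},\qquad d_\sigma=\E_{x\sim\cD}[\mu_\sigma(x)]>0 .\]
Let $\cD_\sigma$ be the distribution with density $\mu_\sigma/d_\sigma$ relative to $\cD$. The move $\up$ thus scales the weights up. We call $\sigma$ \emph{finished} if $j_\sigma>J$. The following moves are \emph{valid after $\sigma$}, and no others are:
\begin{itemize}[noitemsep,topsep=2pt]
\item the move $\up$, if $\sigma$ is finished or $d_\sigma\le\eps$;
\item a hypothesis $h$, if $\sigma$ is unfinished, $d_\sigma\ge\eps/4$ and $\er_{\cD_\sigma}(h)\le1/2-\gamma$.
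\end{itemize}
A transcript is \emph{valid} if each move $\sigma_t$ is valid after $\sigma_{<t}$.

\paragraph{Proposing a move.}
A \emph{block} consists of $N_1+N_2$ labelled samples from $\cD$. Each sample carries an independent uniform \emph{mark} in $[0,1]$, used for rejection sampling. Algorithm~\ref{alg:step} proposes a move from one block. Its seed is a pair $r=(\tau,r_\cW)$, where $\tau$ is uniform in $[0.6,0.9]$ and $r_\cW$ is an independent seed for $\cW$.

\begin{algorithm}[ht]
\caption{\textsc{Step}$(\sigma,B;(\tau,r_\cW))$}\label{alg:step}
\begin{algorithmic}[1]
\STATE $\hat d\gets$ the average of $\mu_\sigma$ over the first $N_1$ samples of $B$
\STATE \textbf{if} $\sigma$ is finished or $(\hat d/\eps)^{1/2}\le\tau$ \textbf{then return} $\up$
\STATE Among the other $N_2$ samples, keep each $x$ whose mark is at most $\mu_\sigma(x)$
\STATE \textbf{if} fewer than $m$ samples are kept \textbf{then return} $\bot$
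\STATE \textbf{return} $\cW(\text{the first $m$ kept samples};r_\cW)$
\end{algorithmic}
\end{algorithm}

The following guarantee is proved in Section~\ref{sec:sub}.

\begin{lemma}[\textsc{Step}]\label{lem:step}
Fix a transcript $\sigma$ and let $B,B'$ be independent blocks.
\begin{enumerate}[label=(\alph*),noitemsep,topsep=2pt]
\item $\p_{B,B',r}[\textsc{Step}(\sigma,B;r)=\textsc{Step}(\sigma,B';r)\ne\bot]\ge0.8$.
\item For all $r$ outside a set of probability at most $\rho/(16LT)$, the probability over $B$ that $\textsc{Step}(\sigma,B;r)$ is neither $\bot$ nor valid after $\sigma$ is at most $1/4$.
\end{enumerate}
\end{lemma}

\paragraph{Voting.}
Let $S=(B_1,\dots,B_k)$ be a tuple of blocks, and let $r_{t,i}$, for $t\in[T]$ and $i\in[L]$, be independent seeds for \textsc{Step}. Given a transcript $\sigma$ of length $t-1$, let $\hat p_i(y)$ be the fraction of indices $j\in[k]$ with $\textsc{Step}(\sigma,B_j;r_{t,i})=y$. Writing $x_+=\max\{x,0\}$, put
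\[
a(y)=\Big(\frac1L\sum_{i=1}^L\big(\hat p_i(y)-\tfrac12\big)_+^2\Big)^{1/2}\ \text{ for }y\ne\bot,\qquad
a(\bot)=\Big(\frac1{10}-\Big(\sum_{y\ne\bot}a(y)^2\Big)^{1/2}\Big)_+ ,
\]
and define a process by
\begin{equation}\label{eq:vote}
q_S(y\mid\sigma)=a(y)^2/\|a\|_2^2 .
\end{equation}
For each seed at most one move has a strict majority, so this distribution is supported on at most $L+1$ moves. Algorithm~\ref{alg:main} samples a transcript from $q_S$.

\begin{algorithm}[ht]
\caption{\textsc{rBeamBoost}$_{\rho,\eps,\eta}$}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE $k(N_1+N_2)$ labelled samples from $\cD$, and a learner $\cW$ satisfying (W1) and (W2).
\STATE Draw marks from the internal randomness and form the blocks $S=(B_1,\dots,B_k)$
\STATE Draw the seeds $r_{t,i}$ for $t\in[T]$ and $i\in[L]$
\STATE $\sigma\gets\textsc{rBeamSampler}(q_S)$, evaluating \eqref{eq:vote} on demand
\STATE \textbf{return} $H=\sign(F_\sigma)$, or the constant $1$ if $\sigma=\fail$
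\end{algorithmic}
\end{algorithm}

\subsection{Analysis of \textsc{rBeamBoost}}
We treat correctness, replicability, sample complexity and failure probability in turn. Together, the lemmas below prove Theorem~\ref{thm:main}. The first says that any valid transcript will do, however it was found.

\begin{lemma}[Correctness]\label{lem:correct}
If $\sigma$ is a valid transcript of length $T$, then $\er_\cD(\sign F_\sigma)\le\eps$.
\end{lemma}
\begin{proof}
Let $\psi(z)=e^z$ for $z\le0$ and $\psi(z)=1+z$ for $z>0$, so that $\psi'(z)=\min\{1,e^z\}$. We have $\psi'(z+s)\le e^s\psi'(z)$ for $s\ge0$, and the reverse inequality for $s\le0$. Integrating gives
\[\psi(z+s)-\psi(z)\le(e^s-1)\psi'(z)\le(s+s^2)\psi'(z)\qquad\text{for }|s|\le1 .\]
For a prefix $\pi$ of $\sigma$, consider the potential $\E_{x\sim\cD}[\psi(z_\pi(x))]$. It is positive and starts at $e^{-J}\le\eps$. Suppose that $\pi$ is unfinished. A valid move $\up$ has $s=1$, so it increases the potential by at most $2d_\pi\le2\eps$. A valid hypothesis $h$ has $s=-\gamma f(x)h(x)$ and $\E[\mu_\pi fh]\ge2\gamma d_\pi$, so it changes the potential by at most
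\[-2\gamma^2d_\pi+\gamma^2d_\pi\le-\gamma^2\eps/4 .\]
An unfinished valid transcript has at most $J$ moves $\up$, and therefore fewer than $4(2J+1)/\gamma^2$ hypotheses. Its length is then less than $13J/\gamma^2\le T$. Hence $\sigma$ is finished.

Let $\pi$ be the prefix just before the $(J+1)$-st move $\up$. Then $j_\pi=J$ and $d_\pi\le\eps$. Also $F_\sigma=F_\pi$, since no hypothesis is valid later. Since $\mu_\pi(x)=1$ whenever $f(x)F_\pi(x)\le0$, the error is at most $d_\pi\le\eps$.
\end{proof}

For the remaining parts we need to check the hypothesis of Lemma~\ref{lem:sampler}.

\begin{lemma}[Low sensitivity of the vote]\label{lem:sens}
Fix the seeds $r_{t,i}$. If $S$ and $\tilde S$ differ in one block, then $\Hel(q_S(\cdot\mid\sigma),q_{\tilde S}(\cdot\mid\sigma))\le60/k$ for every $\sigma$.
\end{lemma}
\begin{proof}
Let $a,\tilde a$ be the two vectors used in \eqref{eq:vote}. For each $i$, at most two of the numbers $\hat p_i(y)$ change, each by $1/k$. The reverse triangle inequality in $\R^L$ gives $\sum_{y\ne\bot}(a(y)-\tilde a(y))^2\le2/k^2$. It follows that $|a(\bot)-\tilde a(\bot)|\le\sqrt2/k$, and so $\|a-\tilde a\|_2\le2/k$. The definition of $a(\bot)$ ensures that $\|a\|_2\ge1/(10\sqrt2)\ge1/15$. Therefore
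\[\left\|\frac a{\|a\|_2}-\frac{\tilde a}{\|\tilde a\|_2}\right\|_2\le\frac{2\|a-\tilde a\|_2}{\|a\|_2}\le\frac{60}k.\qedhere\]
\end{proof}

Since $2^{19}\ge128\cdot60^2$, Lemma~\ref{lem:sampler} applies with $\Gamma=60$.

\begin{lemma}[Replicability]
\textsc{rBeamBoost} is $\rho$-replicable.
\end{lemma}
\begin{proof}
Condition on the marks and the seeds $r_{t,i}$, which the two runs share. The blocks of the first run are still independent, and those of the second run form an independent copy. Now apply Lemma~\ref{lem:sampler}(ii).
\end{proof}

\begin{lemma}[Sample complexity]
\textsc{rBeamBoost} uses $O(mT^{1+\eta}/(\rho^2\eps))$ samples and at most $T^{O(1/\sqrt\eta)}/\rho^5$ calls to $\cW$.
\end{lemma}
\begin{proof}
The number of samples is $k(N_1+N_2)$. One evaluation of \eqref{eq:vote} takes at most $kL=O(T^3/\rho^3)$ calls, and there are at most $T^{O(1/\sqrt\eta)}/\rho^2$ evaluations.
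\end{proof}

It remains to show that the sampled transcript is valid. This needs care, because the transcript depends on the blocks that vote on it. We first consider a transcript that is fixed in advance.

\begin{lemma}[Validity of the vote]\label{lem:fixed}
Fix $\sigma$ of length $t-1$. With probability at least $1-\rho/(4T)$ over $S$ and $r_{t,1},\dots,r_{t,L}$, every move in the support of $q_S(\cdot\mid\sigma)$ is valid after $\sigma$.
\end{lemma}
\begin{proof}
Put $\delta=\rho/(16T)$. Note that $k\ge L\ge50$ and $e^{-L/50}\le\delta$.

With probability at least $1-\delta$, none of the $L$ seeds is exceptional in Lemma~\ref{lem:step}(b). Given such seeds, Hoeffding's inequality bounds the probability that, for some $i$, more than half of the blocks propose invalid moves other than $\bot$. The bound is $Le^{-k/8}\le e^{-L/50}\le\delta$. Outside these two events, $a(y)=0$ for every invalid $y\ne\bot$.

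We now exclude $\bot$. Let $y_i$ be the most likely output of $\textsc{Step}(\sigma,B;r_{t,i})$ other than $\bot$, and let $p_i$ be its probability over $B$. For this seed, two independent blocks agree on a move other than $\bot$ with probability at most $p_i$. So Lemma~\ref{lem:step}(a) gives $\E p_i\ge0.8$. By Hoeffding's inequality, $\frac1L\sum_ip_i\ge0.7$ except with probability $e^{-L/50}\le\delta$.

Given the seeds, $\frac1L\sum_i\hat p_i(y_i)$ is an average of $k$ independent $[0,1]$-valued variables, one per block, and its mean is $\frac1L\sum_ip_i$. It is therefore at least $0.6$, except with further probability $e^{-k/50}\le\delta$. By convexity we then have
\[\sum_{y\ne\bot}a(y)^2\ge\frac1L\sum_i\big(\hat p_i(y_i)-\tfrac12\big)_+^2\ge\frac1{100},\]
and so $a(\bot)=0$. The four bad events have total probability at most $4\delta$.
\end{proof}

\begin{lemma}[Failure probability]
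With probability at least $1-\rho$, the sampler returns a valid transcript, and hence $\er_\cD(H)\le\eps$.
\end{lemma}
\begin{proof}
Let $\cE_S$ be the set of transcripts $\sigma$ of length $T$ such that, for some $t$, the support of $q_S(\cdot\mid\sigma_{<t})$ contains a move that is invalid after $\sigma_{<t}$. Every invalid transcript in the support of $q_S$ lies in $\cE_S$.

Let $S'$ be an independent copy of $S$, with independent marks, and define $q_{S'}$ using the same seeds $r_{t,i}$. Draw $\sigma$ from $q_{S'}$ one move at a time. Then $\sigma_{<t}$ is independent of $(S,r_{t,1},\dots,r_{t,L})$. Lemma~\ref{lem:fixed} and a union bound over $t$ give $\E[q_{S'}(\cE_S)]\le\rho/4$. Applying Lemma~\ref{lem:sampler}(ii) for each value of the seeds, we obtain
\[\E[q_S(\text{invalid transcripts})]\le\E[q_S(\cE_S)]\le\E[q_{S'}(\cE_S)]+\E\TV(q_S,q_{S'})\le3\rho/8 .\]
By Lemma~\ref{lem:sampler}(i), the sampler fails or returns an invalid transcript with probability at most $3\rho/4+\rho/4$. Lemma~\ref{lem:correct} completes the proof.
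\end{proof}

\section{Subroutines}\label{sec:sub}
We now prove the two lemmas that were used above without proof.

\subsection{\textsc{Step}}
For the analysis, extend the last $N_2$ samples of a block to an infinite i.i.d.\ sequence of marked samples. We call the first $m$ kept samples of this sequence the \emph{filtered sample}. It has distribution $\cD_\sigma^m$, and whenever \textsc{Step} calls $\cW$, it does so on the filtered sample.

\begin{proof}[Proof of Lemma~\ref{lem:step}]
Both claims are immediate if $\sigma$ is finished, so assume that it is not. Put $s=(d_\sigma/\eps)^{1/2}$ and $\hat s=(\hat d/\eps)^{1/2}$. Since $0\le\mu_\sigma\le1$, we have $\Var\hat d\le d_\sigma/N_1$, and hence
\begin{equation}\label{eq:shat}
\E(\hat s-s)^2\le\frac{\E(\hat d-d_\sigma)^2}{\eps d_\sigma}\le\frac1{\eps N_1}\le10^{-6}.
\end{equation}

(a) For each of the two blocks, $\tau$ falls between $s$ and $\hat s$ with probability at most $\E|\hat s-s|/0.3\le0.01$. Suppose that this happens for neither block. If $s\le\tau$, both runs return $\up$. If $s>\tau$, both go on to rejection sampling, and $d_\sigma>\eps/4$. When $d_\sigma>\eps/4$, the expected position of the $m$-th kept sample is at most $4m/\eps$. So by Markov's inequality each block runs out with probability at most $0.01$. By (W1), the outputs of $\cW$ on the two filtered samples are the same hypothesis except with probability $0.15$. The bad events have total probability at most $0.19$.

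(b) Fix $\tau$, and fix a seed $r_\cW$ that is not exceptional in (W2) for $\cD_\sigma$. Returning $\up$ when $d_\sigma>\eps$, or a hypothesis when $d_\sigma<\eps/4$, requires $|\hat s-s|\ge0.1$. By \eqref{eq:shat} this has probability at most $10^{-4}$. The only other possibility is that $\cW$ returns a hypothesis of error above $1/2-\gamma$ under $\cD_\sigma$, which has probability at most $1/8$.
\end{proof}

\subsection{\textsc{rBeamSampler}}
We begin with the pruning rule. Put $\Lambda=9/\sqrt\eta$ and $K=e^{\Lambda+1}$. Let
\[\kappa(s)=\sqrt{2/\Lambda}\,\sin\big(\pi(s+\Lambda+1)/\Lambda\big)\quad\text{for }s\in[-\Lambda-1,-1],\]
and let $\kappa(s)=0$ elsewhere. This function is nonnegative and Lipschitz, with $\int\kappa^2=1$ and $\int(\kappa')^2=\pi^2/\Lambda^2$. For $u\ge0$, define $G(0,u)=0$ and
\[G(w,u)=w\int_{-\infty}^0\kappa(\ln w+s)^2\,ds+we^u\kappa(\ln w+u)^2\qquad\text{for }w\in(0,1].\]

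\begin{lemma}[Stable pruning]\label{lem:prune}
Let $u$ be exponentially distributed with mean $1$. For all $w,w'\in[0,1]$:
\begin{enumerate}[label=(\alph*),noitemsep,topsep=2pt]
\item $G(w,u)\in[0,1]$ and $\E G(w,u)=w$.
\item $\p[G(w,u)>0]\le Kw$.
\item $\E\big(\sqrt{G(w,u)}-\sqrt{G(w',u)}\big)^2\le(1+\eta/2)\big(\sqrt w-\sqrt{w'}\big)^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Parts (a) and (b) are trivial for $w=0$, and (c) follows from (a) if $ww'=0$. So let $w,w'>0$. Let $\nu_u$ be the measure that consists of Lebesgue measure on $(-\infty,0]$ and an atom of mass $e^u$ at $u$. Since $u$ has density $e^{-u}$, the average of $\nu_u$ over $u$ is Lebesgue measure on $\R$. Moreover,
\[G(w,u)=w\int\kappa(\ln w+s)^2\,d\nu_u(s).\]

(a) The formula for the mean follows from $\int\kappa^2=1$. If $w\ge1/e$, then $G(w,u)=w$. If $w<1/e$, the first term of $G$ is at most $1/e$. So is the second, because $\kappa^2\le1$ and the term vanishes unless $we^u\le1/e$.

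(b) Both terms vanish unless $\ln w+u>-\Lambda-1$, and this has probability at most $we^{\Lambda+1}$.

(c) Put $\theta=\ln(w/w')$. Apply Cauchy--Schwarz in $L^2(\nu_u)$ and average over $u$ to get
\begin{align*}
\E\sqrt{G(w,u)G(w',u)}&\ge\sqrt{ww'}\int_\R\kappa(s+\theta)\kappa(s)\,ds\\
&=\sqrt{ww'}\Big(1-\tfrac12\|\kappa(\cdot+\theta)-\kappa\|_{L^2}^2\Big)\ge\sqrt{ww'}\Big(1-\frac{\pi^2\theta^2}{2\Lambda^2}\Big).
\end{align*}
The last step uses $\|\kappa(\cdot+\theta)-\kappa\|_{L^2}\le|\theta|\,\|\kappa'\|_{L^2}$. Together with (a), this bounds the left side of (c) by $(\sqrt w-\sqrt{w'})^2+\sqrt{ww'}\,\theta^2\pi^2/\Lambda^2$. Finally,
\[(\sqrt w-\sqrt{w'})^2=4\sqrt{ww'}\sinh^2(\theta/4)\ge\sqrt{ww'}\,\theta^2/4,\]
and $4\pi^2/\Lambda^2=4\pi^2\eta/81\le\eta/2$.
\end{proof}

Algorithm~\ref{alg:beam} applies this rule at every level of a recursion. It has access to a process $q$ and to a table of independent mean-$1$ exponential variables $u_{\ell,\sigma}$, indexed by a level $\ell$ and a string $\sigma$. It returns a finitely supported vector indexed by $\Sigma^{2^\ell}$, stored as the list of its nonzero entries. Juxtaposition of strings denotes concatenation.

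\begin{algorithm}[ht]
\caption{\textsc{Beam}$(\sigma,\ell)$}\label{alg:beam}
\begin{algorithmic}[1]
\IF{$\ell=0$}
\STATE $v\gets q(\cdot\mid\sigma)$
\ELSE
\STATE $b\gets\textsc{Beam}(\sigma,\ell-1)$
\FORALL{$y$ with $b(y)>0$}
\STATE $c_y\gets\textsc{Beam}(\sigma y,\ell-1)$
\STATE $v(yz)\gets b(y)c_y(z)$ for all $z$ \quad(all other entries of $v$ are $0$)
\ENDFOR
\ENDIF
\STATE \textbf{return} the vector $w$ given by $w(y)=G(v(y),u_{\ell,\sigma y})$
\end{algorithmic}
\end{algorithm}

\begin{lemma}[\textsc{Beam}]\label{lem:beam}
Let $w=\textsc{Beam}(\emptyset,\log_2T)$, where $\emptyset$ is the empty string.
\begin{enumerate}[label=(\alph*),noitemsep,topsep=2pt]
\item $\E w(y)=q(y)$ for every $y\in\Sigma^T$, and $\Var|w|\le2T$.
\item The expected number of evaluations of $q(\cdot\mid\cdot)$ is at most $(K+1)^{\log_2T}$.
\item Let $q'$ be a process with $\Hel^2(q(\cdot\mid\sigma),q'(\cdot\mid\sigma))\le\Delta$ for all $\sigma$, and let $w'$ be computed from $q'$ with the same table. Then $\E\Hel^2(w,w')\le2T^{1+\eta}\Delta$.
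\end{enumerate}
\end{lemma}
\begin{proof}
We use induction on $\ell$. We regard $c_y$ as defined for every $y$, although it is computed only when $b(y)>0$. Whatever the process, $\textsc{Beam}(\sigma,\ell)$ reads only table entries whose level is at most $\ell$ and whose string extends $\sigma$ by between $1$ and $2^\ell$ symbols. So the vector $b$, the vectors $c_y$ for different $y$, and the final pruning step depend on disjoint parts of the table. In particular, the pairs $(b,b')$ and $(c_y,c'_y)$ and the variables of the final step are mutually independent.

(a) By independence and Lemma~\ref{lem:prune}(a), all entries stay in $[0,1]$, and both $\E v(y)$ and $\E w(y)$ equal the probability that $q$ continues $\sigma$ with $y$. In particular, every vector in the recursion has expected total mass $1$.

Let $V_\ell$ be the supremum over $\sigma$ of $\Var|w|$ at level $\ell$. Given $v$, the entries of $w$ are independent and $\Var w(y)\le v(y)$. Hence $\Var|w|\le\Var|v|+1$, and $V_0\le1$. For $\ell\ge1$, conditioning on $b$ gives
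\[\Var|v|=\Var|b|+\E\sum_yb(y)^2\Var|c_y|\le2V_{\ell-1},\]
since $b(y)^2\le b(y)$. Thus $V_\ell\le2V_{\ell-1}+1$, and so $V_\ell\le2^{\ell+1}-1$.

(b) By Lemma~\ref{lem:prune}(b), every returned vector has expected support size at most $K$. By independence, the worst-case expected number of evaluations therefore grows by a factor of at most $K+1$ per level. At level $0$ it is $1$.

(c) Let $D_\ell$ be the supremum over $\sigma$ of $\E\Hel^2(w,w')$ at level $\ell$. Applying Lemma~\ref{lem:prune}(c) to each entry gives
\[\E\Hel^2(w,w')\le(1+\eta/2)\,\E\Hel^2(v,v').\]
In particular, $D_0\le2\Delta$. For $\ell\ge1$, expanding the squares gives
\[\Hel^2(v,v')=\sum_y\Big[b(y)|c_y|+b'(y)|c'_y|-\sqrt{b(y)b'(y)}\,\big(|c_y|+|c'_y|-\Hel^2(c_y,c'_y)\big)\Big].\]
Take expectations, using independence and $\E|c_y|=\E|c'_y|=1$. We obtain
\[\E\Hel^2(v,v')=\E\Hel^2(b,b')+\sum_y\E\sqrt{b(y)b'(y)}\cdot\E\Hel^2(c_y,c'_y)\le2D_{\ell-1},\]
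because $\sum_y\E\sqrt{b(y)b'(y)}\le\E(|b|+|b'|)/2=1$. Since $1+\eta/2\le2^\eta$, we conclude that $D_\ell\le2^{1+\eta}D_{\ell-1}$.
\end{proof}

To select a single string we use the standard exponential race, whose proof we recall.

\begin{lemma}[Correlated sampling]\label{lem:race}
Let $(e_y)$ be independent mean-$1$ exponential variables. For a nonzero, finitely supported vector $w\ge0$, let $\textsc{Race}(w)=\argmin_ye_y/w(y)$. Then $\textsc{Race}(w)$ has distribution $w/|w|$, and for any two such vectors,
\[\p[\textsc{Race}(w)\ne\textsc{Race}(w')]\le\|w-w'\|_1/|w| .\]
\end{lemma}
\begin{proof}
Let $w(y),w'(y)>0$, and put $\lambda_z=\max\{w(z)/w(y),w'(z)/w'(y)\}$. Up to ties, $y$ wins both races exactly when $e_z>\lambda_ze_y$ for all $z\ne y$. This has probability $1/\sum_z\lambda_z$, and the case $w=w'$ gives the first claim. In general,
\[\frac1{\sum_z\lambda_z}\ge\frac{\min\{w(y),w'(y)\}}{|\max\{w,w'\}|}.\]
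Summing over $y$, the races agree with probability at least $1-\|w-w'\|_1/|\max\{w,w'\}|$.
\end{proof}

\begin{algorithm}[ht]
\caption{\textsc{rBeamSampler}$(q)$}\label{alg:sampler}
\begin{algorithmic}[1]
\STATE $R\gets\lceil64T/\rho\rceil$ and $Q\gets8R(K+1)^{\log_2T}/\rho$
\STATE $\bar w\gets$ the average of $R$ runs of $\textsc{Beam}(\emptyset,\log_2T)$ with independent tables; stop and \textbf{return} $\fail$ if this needs more than $Q$ evaluations in total
\STATE \textbf{if} $|\bar w|<1/2$ \textbf{then return} $\fail$
\STATE \textbf{return} $\textsc{Race}(\bar w)$
\end{algorithmic}
\end{algorithm}

The full sampler is Algorithm~\ref{alg:sampler}. Its seed consists of the $R$ tables and the variables $e_y$. These need not be stored explicitly. In our application, a run reads at most $P=\mathrm{poly}(Q,T,L)$ entries, so a $2P$-wise independent hash family gives a pair of runs exactly the same joint distribution.

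\begin{proof}[Proof of Lemma~\ref{lem:sampler}]
The number of evaluations is at most $Q=T^{O(1/\sqrt\eta)}/\rho^2$. Let $\bar w_S$ be the average that would be computed from $q_S$ without this limit. By Lemma~\ref{lem:beam}(b) and Markov's inequality, the limit is exceeded with probability at most $\rho/8$. By Lemma~\ref{lem:beam}(a) and Chebyshev's inequality, $\p[|\bar w_S|<1/2]\le8T/R\le\rho/8$. So for every $S$, the sampler fails with probability at most $\rho/4$.

(i) Given tables on which the sampler does not fail, the output lies in $\cE$ with probability $\bar w_S(\cE)/|\bar w_S|\le2\bar w_S(\cE)$. Now use $\E\bar w_S(\cE)=q_S(\cE)$.

(ii) Let $S^{(j)}$ be obtained from $S$ by replacing its $j$-th entry by that of $S'$. The function $\Hel^2$ is jointly convex, so Lemma~\ref{lem:beam}(c) gives
\[\E\Hel^2(\bar w_S,\bar w_{S^{(j)}})\le2T^{1+\eta}\Gamma^2/k^2 .\]
The Efron--Stein inequality \citep[Theorem~3.1]{BLM} states that every square-integrable function $g$ of independent entries satisfies
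\[\E\big(g(S)-g(S')\big)^2=2\Var g(S)\le\sum_{j=1}^k\E\big(g(S)-g(S^{(j)})\big)^2 .\]
Apply it for fixed tables to $g(S)=\sqrt{\bar w_S(y)}$, sum over $y$, and average over the tables. This gives
\[\E\Hel^2(\bar w_S,\bar w_{S'})\le2T^{1+\eta}\Gamma^2/k\le(\rho/8)^2 .\]
By Cauchy--Schwarz, $\|w-w'\|_1\le\Hel(w,w')\sqrt{2|w|+2|w'|}$ for all $w,w'\ge0$. A second application of Cauchy--Schwarz, with $\E|\bar w_S|=\E|\bar w_{S'}|=1$, yields
\[\E\|\bar w_S-\bar w_{S'}\|_1\le\rho/4 .\]
By Lemma~\ref{lem:race}, the probability that neither run fails and yet they disagree is at most $2\cdot\rho/4$. Adding the two failure probabilities gives $\rho$. Finally, $q_S$ is the average of $\bar w_S$ over the tables, so Jensen's inequality gives $\E\TV(q_S,q_{S'})\le\frac12\E\|\bar w_S-\bar w_{S'}\|_1\le\rho/8$.
\end{proof}

\section{Boosting with Few Calls}
\textsc{rQuickBoost} follows a single transcript and uses a single block in all rounds. A union bound over its $T$ density tests would cost a factor $T^2$ in samples. We avoid this with exponentially distributed thresholds, in the spirit of the sparse vector technique from differential privacy \citep{DNRRV}. A close call is then much less likely than a move $\up$, and only $J+1$ such moves are made before the transcript is finished.

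We keep $J$ and $T$ from Section~\ref{sec:alg}, and use $\cW$ without modification. In this section we set
\[\alpha=\frac\rho{16T},\qquad m=m_{\cW(\alpha)},\qquad\lambda=2\ln\frac2\alpha,\qquad\xi=\frac\rho{48\lambda(J+1)},\]
and we use the block sizes $N_1=\lceil4\lambda/(\eps\xi^2)\rceil$ and $N_2=\lceil32(m+\lambda)/\eps\rceil$.

\begin{algorithm}[ht]
\caption{\textsc{rQuickBoost}$_{\rho,\eps}$}
\begin{algorithmic}[1]
\STATE Draw marks from the internal randomness and form one block $B$
\FOR{$t=1$ to $T$}
\STATE Draw a seed $r_t$ for $\cW$ and a mean-$1$ exponential $e_t$, and put $\tau_t=1/2+e_t/\lambda$
\STATE $\sigma_t\gets\textsc{Step}(\sigma_{<t},B;(\tau_t,r_t))$
\ENDFOR
\STATE \textbf{return} $H=\sign(F_\sigma)$
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:quick}]
There are at most $T$ calls to $\cW$, and $N_1+N_2$ is of the stated order.

We compare the algorithm with a reference transcript $\sigma^*$ that is built from the same $\tau_t$ and $r_t$. Put $s_t=(d_{\sigma^*_{<t}}/\eps)^{1/2}$. If $\sigma^*_{<t}$ is finished or $s_t\le\tau_t$, let $\sigma^*_t=\up$. Otherwise let $\sigma^*_t$ be the output of $\cW(\cdot\,;r_t)$ on $m$ fresh samples from $\cD_{\sigma^*_{<t}}$. Since $\tau_t\ge1/2$, the move $\sigma^*_t$ is valid unless $\tau_t>1$ or $\cW$ fails. Each of these has probability at most $\alpha$, so $\sigma^*$ is valid with probability at least $1-\rho/8$.

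We claim that $\p[\sigma\ne\sigma^*]\le\rho/4$. Let $\hat s_t=(\hat d/\eps)^{1/2}$ be the estimate that \textsc{Step} computes from $B$ for the transcript $\sigma^*_{<t}$. At the first round $t$ in which $\sigma$ and $\sigma^*$ differ, $\sigma^*_{<t}$ is unfinished and one of the following four events occurs. We bound each of them using that $\sigma^*_{<t}$ is independent of $(B,\tau_t,r_t)$.
\begin{enumerate}[topsep=2pt]
\item \emph{$|\hat s_t-s_t|>\xi$.} Write $d=d_{\sigma^*_{<t}}$ and $b=\sqrt{\lambda/N_1}$. By Bernstein's inequality, $|\hat d-d|\le b\sqrt{2d}+b^2$ except with probability $2e^{-\lambda}\le\alpha$. On the other hand, $x=|\hat d^{1/2}-d^{1/2}|$ satisfies $|\hat d-d|\ge x\max\{x,\sqrt d\}$. Since $\sqrt2/2+1/4<1$, the two inequalities force $x\le2b\le\xi\sqrt\eps$. So this event has probability at most $\alpha$ in each round.

\item \emph{$|s_t-\tau_t|\le\xi$.} Let $g(s)=\p[\tau_t\ge s]=\min\{1,e^{-\lambda(s-1/2)}\}$. Since $\ln g$ is $\lambda$-Lipschitz and $\lambda\xi\le1$, the probability of this event given $\sigma^*_{<t}$ is
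\[g(s_t-\xi)-g(s_t+\xi)\le(e^{\lambda\xi}-e^{-\lambda\xi})g(s_t)\le3\lambda\xi\,g(s_t).\]
Here $g(s_t)$ is the conditional probability that $\sigma^*_t=\up$. At most $J+1$ moves $\up$ follow an unfinished prefix. So the total probability over all rounds is at most $3\lambda\xi(J+1)=\rho/16$.

\item \emph{$s_t>\tau_t$ and fewer than $m$ samples are kept.} The density exceeds $\eps/4$, so the expected number of kept samples is at least $8(m+\lambda)$. A Chernoff bound gives probability at most $e^{-\lambda}\le\alpha$ in each round.

\item \emph{$s_t>\tau_t$ and $\cW(\cdot\,;r_t)$ answers differently on the filtered sample and the fresh sample.} Given $\sigma^*_{<t}$, these two samples are independent and identically distributed. By replicability, the probability is at most $\alpha$ in each round.
\end{enumerate}
The total is at most $3T\alpha+\rho/16=\rho/4$, as claimed. Two runs with common randomness can be compared with the same $\sigma^*$, so they disagree with probability at most $\rho/2$. By Lemma~\ref{lem:correct}, the error exceeds $\eps$ with probability at most $\rho/4+\rho/8$.
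\end{proof}

\section{The Lower Bound}
The hard problem is to learn an arbitrary function on $d$ points. We show that replicable weak learning takes only $O(\gamma^2d^2)$ samples, whereas replicable strong learning takes $\Omega(d^2/(\rho^2\eps))$. The weak learner is the exponential mechanism of \citet{MT} at a high temperature, followed by correlated sampling.

\begin{lemma}[Weak learning]\label{lem:weak}
Let $\gamma\le\frac1{16}$, $|\cX|=d\ge7/\gamma^2$ and $m\ge(6400\gamma d)^2$. There is an algorithm that, for every $f$, is a $\frac1{100}$-replicable $\gamma$-weak learner with sample complexity $m$ and failure probability $\frac1{100}$.
\end{lemma}
\begin{proof}
Put $\lambda=32\gamma d$. For $c\in\R^\cX$, let $P_c$ be the product distribution on $h\in\{-1,1\}^\cX$ with $\E h(x)=\tanh(\lambda c_x)$. Let $\hat c_x$ be the sum of the labels of the samples equal to $x$, divided by $m$. The learner returns $\textsc{Race}(P_{\hat c})$. We compare this with $h^*=\textsc{Race}(P_c)$, where $c_x=\cD(x)f(x)$. Note that $h^*$ does not depend on the sample.

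For $p(t)=(1+\tanh t)/2$, the curve $t\mapsto(\sqrt{p(t)},\sqrt{1-p(t)})$ has squared speed $p(t)(1-p(t))\le1/4$. Since $\Hel^2$ is subadditive over product distributions,
\[\E\Hel^2(P_{\hat c},P_c)\le\frac{\lambda^2}4\,\E\|\hat c-c\|_2^2\le\frac{\lambda^2}{4m}.\]
We have $\|P_{\hat c}-P_c\|_1\le2\Hel(P_{\hat c},P_c)$. So by Lemma~\ref{lem:race}, the output differs from $h^*$ with probability at most $\lambda/\sqrt m\le1/200$. This proves replicability.

Next let $Z=\sum_x\cD(x)f(x)h^*(x)=1-2\er_\cD(h^*)$. The points with $\cD(x)\ge1/(2d)$ carry at least half of the mass, and $\tanh t\ge t/2$ on $[0,1]$. Hence
\[\E Z=\sum_x\cD(x)\tanh(\lambda\cD(x))\ge\tfrac12\tanh(16\gamma)\ge4\gamma .\]
Since $t/\cosh^2t\le\tanh t$ for $t\ge0$, we also have
\[\Var Z=\sum_x\frac{\cD(x)^2}{\cosh^2(\lambda\cD(x))}\le\frac{\E Z}\lambda .\]
Chebyshev's inequality gives $\p[Z<2\gamma]\le4/(\lambda\E Z)\le1/(32\gamma^2d)\le1/200$. The failure probability is therefore at most $1/200+1/200$.
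\end{proof}

Up to constants, the next lemma is due to \citet{Zhang}, and we use essentially the same family of distributions. To keep the paper self-contained we give a short proof. It replaces the volume argument of that paper by an integration by parts, as in fingerprinting arguments \citep{DSSUV}.

\begin{lemma}[Strong learning \citep{Zhang}]\label{lem:strong}
Let $\cX=\{0,1,\dots,d\}$, $\eps\le\frac1{512}$ and $\rho\le\frac1{100}$. Suppose that $\cA$ uses $n$ samples and, for every $f$ and $\cD$, is $\rho$-replicable and has error at most $\eps$ with probability $\frac{99}{100}$. Then $n\ge d^2/(2^{19}\rho^2\eps)$.
\end{lemma}
\begin{proof}
Put $a=256\eps/d$, so that $ad\le1/2$. For $\theta\in[-1,1]^d$, let $P_\theta$ be the labelled distribution that gives the point $i\in[d]$ mass $a\theta_i^2$ and label $\sign\theta_i$. The remaining mass is on the point $0$, with label $1$. The points in $[d]$ contribute at most $a\|\theta-\theta'\|_2^2$ to $\Hel^2(P_\theta,P_{\theta'})$. So does the point $0$, because the gradient of $(1-a\|\theta\|_2^2)^{1/2}$ has norm at most $\sqrt a$. Hence
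\[\TV(P_\theta^n,P_{\theta'}^n)\le\sqrt n\,\Hel(P_\theta,P_{\theta'})\le\sqrt{2an}\,\|\theta-\theta'\|_2 .\]

For a seed $r$ and $h\in\{-1,1\}^\cX$, let $p_h(\theta,r)$ be the probability over $S\sim P_\theta^n$ that $\cA(S;r)$ represents $h$. This is $\sqrt{2an}$-Lipschitz in $\theta$. Define
\[\phi_h=\min\{1,(4p_h-2)_+\},\qquad Y=\sum_h\phi_h(\theta,r)\sum_{i=1}^dh(i)\theta_i .\]
At most one $\phi_h$ is nonzero at any point, so $|Y|\le d$. Let $\theta$ be uniform, and let $U$ be the event that $\max_hp_h<3/4$. On $U$, two runs disagree with probability at least $1/4$, so $\p[U]\le4\rho$. We bound $\E Y$ from both sides.

For the lower bound, note that by Markov's inequality, the probability that some $h$ of error above $\eps$ has $p_h\ge3/4$ is at most $4/300$. Outside this event and $U$, we have $\phi_h=1$ for some $h$ of error at most $\eps$. Let $I\subseteq[d]$ be the set of points on which this $h$ errs. Then $\sum_{i\in I}\theta_i^2\le d/256$, so $\sum_{i\in I}|\theta_i|\le d/16$ and $Y\ge\|\theta\|_1-d/8$. Since $\E\|\theta\|_1=d/2$,
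\[\E Y\ge\frac{3d}8-2d\Big(4\rho+\frac4{300}\Big)\ge\frac d4 .\]

For the upper bound, integration by parts in $\theta_i$ gives $\E[\theta_i\phi_h]=\frac12\E[(1-\theta_i^2)\partial_i\phi_h]$. The gradient $\nabla_\theta\phi_h$ has norm at most $4\sqrt{2an}$, and it vanishes almost everywhere outside the event $\{1/2<p_h<3/4\}$. These events are disjoint for different $h$, and they are contained in $U$. By Cauchy--Schwarz,
\[\E Y\le\frac{\sqrt d}2\,\E\sum_h\|\nabla_\theta\phi_h\|_2\le\frac{\sqrt d}2\cdot4\sqrt{2an}\cdot4\rho=8\rho\sqrt{512\,\eps n}.\]
Comparing the two bounds proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $C=(8\cdot6400)^2$ and $|\cX|=\lfloor\sqrt m/(6400\gamma)\rfloor$. Then $|\cX|\ge7/\gamma^2$, so Lemma~\ref{lem:weak} provides the weak learner. By Lemma~\ref{lem:strong}, every algorithm as in the theorem uses at least
\[\frac{(|\cX|-1)^2}{2^{19}\rho^2\eps}=\Omega\left(\frac m{\rho^2\eps\gamma^2}\right)\]
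samples.
\end{proof}

\end{document}
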